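# When Continuous Distance-based Revision Has a Finite Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance semantics of Lehmann, Magidor, and Schlechta, revising a set $A$ of valuations by a set $B$ yields the elements of $B$ closest to $A$. Their postulates exclude loops of every length. Schlechta and Ben-Naim proved that, on a bare infinite set, no finite universal condition can replace them. We determine when topology changes this answer.

The valuations form a locally compact, second countable Hausdorff space, and the arguments are non-empty compact sets. Operators are assumed *regular*: they have a closed graph and disregard sufficiently remote valuations. We show that, among the regular operators on an infinite space, the distance operators have a finite universal characterization iff the space has a non-compact connected component. When it has one, as $\mathbb R^n$ does, no loop condition is needed: the AGM postulates and two postulates on disjunction suffice. The distance need not be symmetric, can be chosen real-valued and continuous, and is unique up to the order of its values.

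On every connected space of this kind, compact or not, one further postulate singles out the regular operators defined by geodesic distances. The distance is then unique up to a constant factor. This covers Łukasiewicz logic with countably many atoms.

## 1 Introduction

A theory of belief revision describes how an agent should accommodate information that may contradict what it believes. The AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) govern the revisions of one belief set at a time. They do not relate the revisions of different belief sets, and so they say little about iteration.

Lehmann, Magidor, and Schlechta (2001) obtain such a relation by using one distance between valuations for all revisions. The result $A\mid B$ consists of the models of the new information $B$ that are closest to the models $A$ of the old beliefs. They observed that these operators obey two simple laws about disjunctions in the left argument. Their representation theorems, however, require much more. For symmetric distances they use a condition on loops of arbitrary length. For non-symmetric distances they treat finite sets only. They report a result of Areces and Becher with partly existential conditions, and they leave open the infinite non-symmetric case with universal conditions.

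The loops are needed because an operator may hide the comparison of two distances. To compare $d(a,b)$ with $d(a',b')$, one would inspect $\{a,a'\}\mid\{b,b'\}$. This is of no use when $d(a,b')$ is smaller than both. Schlechta (2004) arranged hidden comparisons in a circle, his "Hamster Wheel", and deduced that no finite universal condition built from elementary set operations characterizes the distance operators. Ben-Naim (2006) extended this to all universal conditions that apply the operator a bounded number of times, which he called *normal*. Turán and Yaggie (2014) proved a non-characterizability theorem for a class of revision operators based on partial orders.

The theorems of Schlechta and Ben-Naim concern arbitrary operators on all subsets of a set. Yet valuations usually carry a topology. They may be degrees of truth, values of physical quantities, or points of a conceptual space (Gärdenfors 2000), and one then expects revision to be continuous. We therefore consider *regular* operators on the non-empty compact subsets of a locally compact, second countable Hausdorff space $X$. Regularity asks for a closed graph and for the irrelevance of remote valuations. We prove three results about these operators.

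1. If $X$ has a non-compact component, the AGM postulates and the two disjunction laws characterize the distance operators (Proposition 12). This settles the infinite non-symmetric case for regular operators on such spaces. Symmetry corresponds to the single equation $(A\mid B)\mid A=B\mid A$.
2. On every other infinite $X$, there is no normal characterization, even among regular operators (Proposition 14). So the first result covers exactly the infinite spaces on which such a characterization is possible.
3. If $X$ is connected, compact or not, one more postulate characterizes revision by geodesic distances (Proposition 16). These qualitative postulates determine a numerical distance up to its unit.

Regularity is a standing assumption on operators, and we do not claim that it is itself a normal condition. It plays the role that continuity plays in measurement theory. There too, finite universal axiomatizations can fail (Scott and Suppes 1958), while connectedness makes short axiom lists sufficient (Debreu 1960; Krantz et al. 1971). We borrow from that theory the idea of measuring against a continuous standard.

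The closest relatives of the third result are due to Beals and Krantz (1967), who derive metrics with additive segments from a given order on all pairs of points, and to Georgatos (2009), who characterizes revision by path distances in graphs. In our setting neither an order on pairs nor a graph is given. Much of the work consists in extracting the comparisons of pairs from the operator.

Sections 2 and 3 set up the framework. Section 4 develops the measuring device. Sections 5, 6, and 7 prove the three results, and Section 8 concludes.

## 2 Background

### 2.1 Spaces of valuations

**Definition 1.** A *space* is a locally compact, second countable Hausdorff space $X$ with at least two points. We denote by $\mathbf K$ the set of its non-empty compact subsets. An *operator* on $X$ is a function $\mid$ from $\mathbf K\times\mathbf K$ to $\mathbf K$.

For a finite or countable set $\mathcal A$ of atoms, the classical valuations form the space $\{0,1\}^{\mathcal A}$. Those of Łukasiewicz logic form the space $[0,1]^{\mathcal A}$. In both cases $\mathbf K$ consists exactly of the model sets of satisfiable theories, so an operator is a revision of theories by theories. For beliefs about $n$ real quantities, $X=\mathbb R^n$ and $\mathbf K$ consists of the non-empty closed bounded constraints.

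**Notation 2.** The letters $A,B,C,K,L$ range over $\mathbf K$. We write $a$ for $\{a\}$, and $\partial C$ for the boundary of $C$.

We fix a metric $\rho$ inducing the topology of $X$, and call $\rho(a,b)$ the *length* of the pair $(a,b)$. The set $\mathbf K$ carries the Hausdorff metric. Union is continuous, every $A$ is a limit of finite subsets of $A$, and $\{A:A\subseteq K\}$ is compact.

For a continuous real function $d$ on pairs, $d(A,B)$ is its minimum on $A\times B$. A *continuum* is a compact connected metrizable space with more than one point.

We will use four classical theorems.

- **(T1)** (Debreu 1964.) A closed total preorder on a second countable space is represented by a continuous real function, which may be taken bounded.
- **(T2)** (Boundary bumping; Nadler 1992, Chapter V.) If $E$ is a non-empty proper subset of a continuum, the closure of each component of $E$ meets the boundary of $E$. Consequently, each neighbourhood of a point of a continuum includes a continuum through that point.
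- **(T3)** (Šura-Bura 1941.) In a locally compact Hausdorff space, each compact component is included in a compact open set.
- **(T4)** (Mostert and Shields 1957; Ling 1965.) Let $\oplus$ be a continuous, associative, non-decreasing operation on $[0,1]$ with identity $0$, such that $r\oplus r>r$ for $0<r<1$. Then there is a continuous strictly increasing $f:[0,1]\to[0,\infty]$ with $f(0)=0$ and $f(r\oplus s)=\min\{f(r)+f(s),f(1)\}$.

### 2.2 Distance operators

**Definition 3.** A *pseudo-distance* on $S\subseteq X$ is a function $g$ from $S\times S$ to a totally ordered set with a least element, which $g$ takes exactly on the diagonal. For $A,B\subseteq S$, put
$$A\mid_g B=\{b\in B:\exists a\in A\ \forall a'\in A\ \forall b'\in B,\ g(a,b)\le g(a',b')\}.$$
We say that $g$ *represents* an operator $\mid$ *on* $S$ iff $A\mid B=A\mid_gB$ for all $A,B\subseteq S$. A *(symmetric) distance operator* is an operator represented on $X$ by some (symmetric) pseudo-distance.

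Thus all our pseudo-distances respect identity in the sense of Lehmann et al.

**Definition 4.** Let $d:X\times X\to[0,\infty)$ be continuous and vanish exactly on the diagonal.

It is a *regular distance* iff it is *coercive*: for every $K$ there is $L$ such that
$$d(a,b)<d(a,x)\quad\text{and}\quad d(a,b)<d(x,b)\qquad\text{for all }a,b\in K,\ x\notin L.$$

It is a *geodesic distance* iff

- it satisfies the triangle inequality;
- all balls $\{x:d(a,x)\le t\}$ and $\{x:d(x,a)\le t\}$ are compact;
- whenever $0\le t\le d(a,b)$, there is an *intermediate point* $z$ with $d(a,z)=t$ and $d(z,b)=d(a,b)-t$.

The triangle inequality and compactness of balls imply coercivity. Hence geodesic distances are regular. So are the *proper metrics*, by which we mean the metrics that induce the topology and have compact closed balls. The symmetric geodesic distances are the proper geodesic metrics. They include the distances of complete connected Riemannian manifolds, and the distance $\sum_i|a_i-b_i|$ on $[0,1]^n$, which extends the Hamming distance used by Dalal (1988).

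### 2.3 Postulates

Consider the following conditions, for all $A,A',B,C$.

- **(P1)** $A\mid B\subseteq B$.
- **(P2)** If $A\cap B\ne\emptyset$, then $A\mid B=A\cap B$.
- **(P3)** If $(A\mid B)\cap C\neq\emptyset$, then $A\mid(B\cap C)=(A\mid B)\cap C$.
- **(P4)** $(A\cup A')\mid B\subseteq(A\mid B)\cup(A'\mid B)$.
- **(P5)** $A\mid B\subseteq(A\cup A')\mid B$ or $A'\mid B\subseteq(A\cup A')\mid B$.

(P1)–(P3) are the AGM postulates, consistency being part of Definition 1. (P4) and (P5) are the left-hand forms of Or and Disjunctive Rationality, which underlie the two laws of iterated revision noted by Lehmann et al. By (P4), a conclusion reached from each of two initial belief sets is reached from their disjunction. By (P5), the conclusions reached from the disjunction are reached from one of the two.

We need two more conditions. The second is used only for connected $X$, where its hypotheses ensure $\partial C\ne\emptyset$.

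- **(Sym)** $(A\mid B)\mid A=B\mid A$.
- **(Geo)** If $A\subseteq C$, $B\cap C=\emptyset$, and $A\mid\partial C=\partial C$, then $(A\mid\partial C)\mid B=A\mid B$.

In (Geo), a frontier separates the old beliefs from the new information, and all its points are equally plausible. The postulate says that stopping at this frontier on the way does not affect the outcome.

## 3 Normal characterizations

**Definition 5.** An operator is *regular* iff it has the following two properties.

- **(Cont)** The set $\{(A,B,b):b\in A\mid B\}$ is closed in $\mathbf K\times\mathbf K\times X$.
- **(Far)** For every $K$ there is $L\supseteq K$ such that, for all $A\subseteq K$, all $B$, and all $x\notin L$:
  - **(F1)** if $B\cap K\ne\emptyset$, then $x\notin A\mid B$;
  - **(F2)** if $(x\mid B)\cap K\ne\emptyset$, then $(A\cup\{x\})\mid B=A\mid B$.

By (F1), a remote valuation is not selected when a nearby one is available. By (F2), a remote initial possibility that would lead into $K$ is overruled by those already in $K$. If $X$ is compact, (Far) holds vacuously with $L=X$.

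The next definition is that of Ben-Naim (2006), relativized to regular operators.

**Definition 6.** Let $\mathcal O$ be a set of operators. A *normal characterization of $\mathcal O$ among regular operators* is a number $n\ge1$ with a relation $\Phi\subseteq\mathbf K^{3n}$ such that a regular operator belongs to $\mathcal O$ iff, for all $A_1,\dots,A_n,B_1,\dots,B_n$,
$$(A_1,\dots,A_n,\ B_1,\dots,B_n,\ A_1\mid B_1,\dots,A_n\mid B_n)\in\Phi .$$

Any conjunction of the postulates of Section 2.3 has this form with $n=3$. A nested application is expressed by letting $\Phi$ test whether one argument equals another result.

**Proposition 7.**

(a) Distance operators satisfy (P1)–(P5). Symmetric ones also satisfy (Sym).

(b) If $d$ is a regular distance, then $\mid_d$ is a regular operator.

(c) If $X$ is connected and $d$ is geodesic, then $\mid_d$ satisfies (Geo).

**Proof.** (a) The non-empty set $A\mid B$ is the projection of the set of minimal pairs of $A\times B$. This gives (P1)–(P3). The minimal pairs of $(A\cup A')\times B$ are those of $A\times B$, those of $A'\times B$, or both. This gives (P4) and (P5). In the symmetric case, the minimal pairs of $B\times A$ all lie in $(A\mid B)\times A$, which gives (Sym).

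(b) We have $b\in A\mid_dB$ iff $b\in B$ and $d(A,b)=d(A,B)$. So the results are non-empty and compact, and (Cont) holds. Take $L$ from coercivity. Then (F1) is immediate. If $b\in(x\mid_d B)\cap K$, then $d(x,B)=d(x,b)>d(A,b)\ge d(A,B)$, which gives (F2).

(c) Let $a\in A$ and $x\notin C$. Among the $z\in C$ with $d(a,z)+d(z,x)=d(a,x)$, choose one with $d(z,x)$ least. For small $t>0$, let $z_t$ be an intermediate point from $z$ to $x$ with $d(z,z_t)=t$. It satisfies the same equation, so $z_t\notin C$. Since balls are compact, $z_t\to z$ as $t\to0$. Thus $z\in\partial C$.

By hypothesis, $d(A,\cdot)$ has a constant value $r$ on $\partial C$. With the triangle inequality, we get $d(A,x)=r+d(\partial C,x)$ for all $x\notin C$. This gives (Geo). ∎

## 4 Rulers

In Notation 8 to Lemma 10, $\mid$ is a regular operator satisfying (P1)–(P5).

**Notation 8.** Write $x\le_Ay$ iff $x\in A\mid\{x,y\}$. The strict and symmetric parts of $\le_A$ are $<_A$ and $\sim_A$. For a point $o$, put $A^o=A\cup\{o\}$.

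By the usual argument from (P1) and (P3), $\le_A$ is a total preorder, and $A\mid B$ is the set of $\le_A$-least elements of $B$. By (P2), the least elements of $X$ are those of $A$. By (Cont), the condition $x\le_Ay$ is closed in $(A,x,y)$, and so $x<_Ay$ is open.

We will measure the move from $A$ to $b$ by adding a second starting point $o$. We then slide a target $y$ along a connected set until the operator is indifferent between $b$ and $y$.

**Definition 9.** A *ruler* for $K$ consists of a connected set $R\subseteq X\setminus K$ with more than one point, a point $o\in R$, and a finite, possibly empty, set $Z\subseteq X$, such that for all $A\subseteq K$, $b,c\in K$, and $y\in R$:

- **(R1)** $w<_Ay$ for some $w\in\{b\}\cup Z$;
- **(R2)** $y<_{A^o}z$ for every $z\in Z$;
- **(R3)** if $b<_{A^o}y$, then $A^o\mid\{b,c\}=A\mid\{b,c\}$.

A *gauge* on $S\subseteq X$ is a continuous $e:S\times S\to[0,1]$, vanishing exactly on the diagonal, such that $A\mid B=A\mid_eB$ whenever $A,B\subseteq S$ and $e(A,B)<1$.

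Given a ruler, (T1) provides a continuous function $u$ on $X$ that represents $\le_o$, with $u(o)=0$ and $\sup u(R)=1$. As $R$ is connected, $[0,1)\subseteq u(R)$.

**Lemma 10.** Given a ruler for $K$ and such a function $u$, there is a gauge $e$ on $K$ with the following properties, for all $a,b\in K$. First, $e(a,b)\le u(b)$. Second, if $e(a,b)<1$, then some $y\in R$ satisfies $y\sim_{\{a,o\}}b$ and $u(y)=e(a,b)$.

**Proof.** For $A\subseteq K$ and $b\in K$, put
$$\delta(A,b)=\sup\{u(y):y\in R,\ y\le_{A^o}b\}.$$
The set is non-empty, since $y=o$ qualifies. Let $e(a,b)=\delta(\{a\},b)$. We will show the following, for $A,A'\subseteq K$, $b,c\in K$, and $y,y'\in R$.

(1) If $y\le_{A^o}b$ and $y\le_{A^o}y'$, then $u(y)\le u(b)$ and $u(y)\le u(y')$. If both hypotheses are strict, then $u(y)<u(y')$.

(2) If $u(y)<\delta(A,b)$, then $y<_{A^o}b$. If $u(y)>\delta(A,b)$, then $b<_{A^o}y$.

(3) If $\delta(A,b)<1$, then some $y\in R$ has $y\sim_{A^o}b$ and $u(y)=\delta(A,b)$.

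(4) $\delta$ is continuous.

(5) $\delta(A\cup A',b)=\min\{\delta(A,b),\delta(A',b)\}$.

(6) If $\delta(A,b)<1$ and $b<_{A^o}c$, then $\delta(A,b)<\delta(A,c)$.

By (5), $\delta(A,b)=e(A,b)$ for finite $A$. By (4), this holds for all $A\subseteq K$.

Suppose $b$ minimizes $\delta(A,\cdot)$ on $B\subseteq K$, with a value below $1$, and let $c\in B$. By definition, $\delta(A,\cdot)$ is non-decreasing along $\le_{A^o}$. Together with (6), this shows that $b\le_{A^o}c$, with equivalence iff $\delta(A,b)=\delta(A,c)$. By (2), $b<_{A^o}y$ for some $y\in R$. So (R3) lets us replace $A^o$ by $A$ in the comparison of $b$ and $c$. Hence $A\mid B=A\mid_eB$.

By (P2), the only $y\in R$ with $y\le_{\{a,o\}}a$ is $o$. So $e(a,a)=0$. For $c\ne a$ we have $a\mid\{a,c\}=\{a\}$, and therefore $e(a,c)>0$. Thus $e$ is a gauge. Its two further properties follow from (1) and (3).

*Proof of (1).* Let $B=\{y,y',b\}\cup Z$. By (R1), $y\notin A\mid B$. By (R2), $y\in A^o\mid B$. So (P4) gives $y\in o\mid B$, which is the first assertion. Under the strict hypotheses, $A^o\mid B=\{y\}$. This set does not include $A\mid B$, so (P5) gives $o\mid B=\{y\}$.

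*Proof of (2).* If $u(y)<\delta(A,b)$, choose $y'\in R$ with $y'\le_{A^o}b$ and $u(y')>u(y)$. By (1), $y'\le_{A^o}y$ is impossible. So $y<_{A^o}y'\le_{A^o}b$. The second assertion follows from the definition of $\delta$.

*Proof of (3).* The sets $\{y\in R:y\le_{A^o}b\}$ and $\{y\in R:b\le_{A^o}y\}$ are closed in $R$ and cover $R$. The first contains $o$, and the second is non-empty by (2). Hence they meet. By (2), a common point has value $\delta(A,b)$.

*Proof of (4).* Let $0\le t<1$, and choose $y\in R$ with $u(y)=t$. If $t<\delta(A,b)$, then $y<_{A^o}b$. This persists near $(A,b)$, and there $\delta\ge t$. If $t>\delta(A,b)$, then $b<_{A^o}y$. This also persists near $(A,b)$, and there $\delta\le t$ by (2).

*Proof of (5).* If $u(y)$ is below both $\delta(A,b)$ and $\delta(A',b)$, then (2) and (P4) give $y<_{(A\cup A')^o}b$. This proves "$\ge$".

If the inequality were strict, we could assume $\delta(A,b)<u(y)<\delta(A\cup A',b)$ for some $y\in R$. Let $B=\{b,y\}\cup Z$. Then $y\in(A^o\cup A')\mid B$ by (2) and (R2). But $y\notin A^o\mid B$ by (2), and $y\notin A'\mid B$ by (R1). This contradicts (P4).

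*Proof of (6).* We may assume $\delta(A,c)<1$. Take $y\sim_{A^o}b$ and $y'\sim_{A^o}c$ from (3). Then $y<_{A^o}c$ and $y<_{A^o}y'$. By (1), with $c$ in place of $b$, we get $u(y)<u(y')$. ∎

A connected set placed at a distance also detects asymmetry.

**Lemma 11.** Let $d$ be a regular distance such that $\mid_d$ satisfies (Sym), and suppose $d(a,b)<d(b,a)$. Let $R$ be a connected set such that, for all $x\in R$,
$$d(a,x)>d(a,b),\qquad d(b,x)>d(b,a),\qquad d(x,a)>d(b,a).$$
Then $d\le d(a,b)$ on $R\times R$.

**Proof.** Otherwise, by connectedness, there are $o,y\in R$ such that $\max\{d(o,y),d(y,o)\}$ lies strictly between $d(a,b)$ and $d(b,a)$. Name them so that this maximum is $d(o,y)$. For $A=\{a,o\}$ and $B=\{b,y\}$, we get $A\mid_dB=\{b\}$ and $b\mid_dA=\{a\}$, whereas $B\mid_dA=\{o\}$. This contradicts (Sym). ∎

## 5 Characterizations without loops

On a space with a non-compact component, every compact set has a ruler long enough to measure all its pairs. This gives the first result.

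**Proposition 12.** Let $X$ be a space with a non-compact connected component, and let $\mid$ be a regular operator on $X$. The following are equivalent:

(a) $\mid$ satisfies (P1)–(P5);

(b) $\mid$ is a distance operator;

(c) $\mid\;=\;\mid_d$ for some regular distance $d$.

In that case, every pseudo-distance representing $\mid$ orders the pairs exactly as $d$ does. Moreover, $d$ is symmetric iff $\mid$ satisfies (Sym).

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Proposition 7. Assume (a). We will show:

(1) For every $L$, some connected $R\subseteq X\setminus L$ is included in no compact set.

Given $K$, take $L$ from (Far), take $R$ from (1), and pick $o\in R$. With $Z=\emptyset$, this is a ruler for $K$: (R1) follows from (F1), and (R3) from (F2). Let $u$ and $e_K$ be as in Lemma 10. Let $L'$ be given by (Far) for $K\cup\{o\}$. We will show:

(2) $e_K$ represents $\mid$ on $K$. For each $p=(a,b)\in K^2$, there is $y_p\in R\cap L'$ with
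$$u(y_p)=e_K(p),\qquad b\sim_{\{a,o\}}y_p,\qquad b<_ay_p,\qquad y_p<_ob .$$

(3) If a pseudo-distance $g$ represents $\mid$ on $L'$, then $g(p)=g(o,y_p)$ for all $p\in K^2$, and $g$ orders $K^2$ as $e_K$ does.

By (2) and (3), $e_{K'}$ orders $K^2$ as $e_K$ does whenever $K'\supseteq L'$. Any two compact sets admit a common such $K'$. So we may define
$$p\preceq q\quad\text{iff}\quad e_K(p)\le e_K(q),$$
where $K$ is any compact set with $p,q\in K^2$. This is a total preorder on $X^2$, and its least class is the diagonal. It is closed, because a convergent sequence and its limit lie in a single compact set.

By (T1), $\preceq$ is represented by a continuous $d\ge0$ that vanishes exactly on the diagonal. On each $K^2$, $d$ and $e_K$ induce the same order. Hence $\mid\;=\;\mid_d$. We will show:

(4) $d$ is coercive.

This proves (c). Uniqueness follows from (3).

If $d$ is symmetric, (Sym) holds by Proposition 7. Conversely, assume (Sym) and suppose $d(a,b)<d(b,a)$. Repeat the construction for $K=\{a,b\}$, with $L$ enlarged so that it also witnesses coercivity. Then $R$ satisfies the hypotheses of Lemma 11. But (3) gives $d(o,y_{(b,a)})=d(b,a)>d(a,b)$, contradicting that lemma.

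*Proof of (1).* Let $Y$ be a non-compact component. It is closed in $X$, so its one-point compactification $Y\cup\{\infty\}$ is a continuum. By (T2), this includes a continuum $M$ that contains $\infty$ and misses $L$. Let $R$ be a component of $M\setminus\{\infty\}$. By (T2) again, $\infty$ lies in the closure of $R$.

*Proof of (2).* By (F1), $b<_oy$ for all $b\in K$ and $y\notin L'$. As $R\not\subseteq L'$, it follows that $u(b)<1$ on $K$. By Lemma 10, $e_K<1$ everywhere. So $e_K$ represents $\mid$ on $K$, and there is $y_p\in R$ with the first two properties.

The third property follows from (F1). If the fourth failed, we would have $b\in o\mid\{b,y_p\}$. Then (F2) would give $\{a,o\}\mid\{b,y_p\}=a\mid\{b,y_p\}=\{b\}$, contradicting the second. Finally, the fourth property forces $y_p\in L'$.

*Proof of (3).* By (2), $g(a,b)<g(a,y_p)$ and $g(o,y_p)<g(o,b)$. So only $(a,b)$ and $(o,y_p)$ can be minimal in $\{a,o\}\times\{b,y_p\}$. Since $b\sim_{\{a,o\}}y_p$, both are. Thus $g(p)=g(o,y_p)$. Consequently, $g(p)\le g(q)$ iff $y_p\le_oy_q$ iff $e_K(p)\le e_K(q)$.

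*Proof of (4).* Given $K$, let $L''$ be provided by (Far) for $L'$. Let $p=(a,b)\in K^2$ and $x\notin L''$. By (F1), $d(a,b)<d(a,x)$.

Put $B=\{b,y_p\}\subseteq L'$. By (2) and (3), $d(a,B)=d(o,B)=d(a,b)$. By (F2),
$$\{a,x\}\mid B=\{b\}\qquad\text{and}\qquad\{o,x\}\mid B=\{y_p\}.$$
If $d(x,B)\le d(a,b)$, both of these disjoint sets would include $x\mid B$. Hence $d(x,b)\ge d(x,B)>d(a,b)$. ∎

This has a consequence for classical logic. On a finite language, being distance-based means exactly that the five postulates can be maintained, regularly, after one real variable is added.

**Corollary 13.** Let $V$ be the discrete space of valuations of a finite classical language. An operator on $V$ is a distance operator iff it is the restriction to $V\times\{0\}$ of a regular operator on $V\times\mathbb R$ satisfying (P1)–(P5). The same holds for symmetric distance operators if (Sym) is added.

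**Proof.** Restrict the distance given by Proposition 12 to obtain one direction. Conversely, a pseudo-distance $g$ on a finite set may be taken real-valued with least value $0$. Then $d((v,s),(w,t))=g(v,w)+|s-t|$ is a regular distance, and it is symmetric if $g$ is. Apply Proposition 7. ∎

## 6 Impossibility results

On every remaining infinite space, regularity does not help. The pattern of comparisons below is Schlechta's Hamster Wheel, and the counting argument follows Ben-Naim (2006). What must be added is a realization by continuous metrics on the given space.

**Proposition 14.** Let $X$ be an infinite space all of whose components are compact. Let $\mathcal O$ be a set of distance operators that contains $\mid_d$ for every proper metric $d$. Then $\mathcal O$ has no normal characterization among regular operators.

**Proof.** Suppose $(n,\Phi)$ is one, and let $m=2n+8$. Choose distinct points $v_1,\dots,v_m,w_1,\dots,w_m$, with indices read modulo $m$. Rescale $\rho$ so that their mutual distances are at least $4$.

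By (T3) and second countability, $X$ is a disjoint union of compact open sets $Y_0,Y_1,\dots$, some possibly empty, with all the chosen points in $Y_0$. For $x\in Y_k$ and $y\in Y_l$, put
$$\sigma(x,y)=\begin{cases}\min\{\rho(x,y),1\}&\text{if }k=l,\\ 2+\max\{k,l\}&\text{if }k\ne l.\end{cases}$$
This is a proper metric. For each chosen point $p$, let $\beta_p(x)=\max\{0,1-\sigma(x,p)\}$ and $U_p=\{x:\beta_p(x)>0\}$. The sets $U_p$ lie in $Y_0$. Points in different ones are more than $2$ apart for $\rho$.

For $1\le r\le m-1$ and $1\le i,j\le m$, put
$$\lambda^r_i=\begin{cases}1/2&\text{if }i\le r,\\1&\text{if }i>r,\end{cases}\qquad c_{ij}=\begin{cases}1/4&\text{if }j=i,\\1&\text{if }j\equiv i\pm1,\\0&\text{otherwise.}\end{cases}$$
Define $d_r=\sigma+h_r$, where
$$h_r(x,y)=\sum_{i,j}\lambda_i^r\,c_{ij}\big(\beta_{v_i}(x)\beta_{w_j}(y)+\beta_{w_j}(x)\beta_{v_i}(y)\big).$$
For each pair $(x,y)$, at most one of the products is non-zero. We will show:

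(1) Each $d_r$ is a proper metric.

(2) For all $A,B$, the set $A\mid_{d_r}B$ is the same for all but at most two values of $r$.

Let $A\mid B$ be this common value. Then:

(3) If $2k<m-1$, any $k$ values of $\mid$ are shared by a single operator $\mid_{d_r}$.

We will also show:

(4) $\mid$ is regular.

(5) $\mid$ is not a distance operator.

Each $\mid_{d_r}$ is regular and belongs to $\mathcal O$. By (3) with $k=n$, every tuple produced by $\mid$ therefore lies in $\Phi$. By (4), $\mid$ belongs to $\mathcal O$. This contradicts (5).

*Proof of (1).* The function $d_r$ is symmetric, and $\sigma\le d_r\le2\sigma$. It remains to check $d_r(x,y)\le d_r(x,z)+d_r(z,y)$, which is clear if $h_r(x,y)=0$.

Otherwise, $\sigma(x,y)=1$, $\rho(x,y)>2$, and $h_r(x,y)=\kappa\beta_p(x)\beta_q(y)$ for some $p,q$ and some $\kappa\le1$. One of $\sigma(x,z)$ and $\sigma(z,y)$ is at least $1$. By symmetry, assume it is the second. As $\beta_p$ is $1$-Lipschitz for $\sigma$, we have $h_r(x,y)\le\sigma(x,z)+h_r(z,y)$. Adding $1\le\sigma(z,y)$ gives the inequality.

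*Proof of (2).* Call a pair *special* iff $h_r$ is positive on it. This does not depend on $r$. Special pairs have $d_r$-values in $(1,2]$. The other pairs have values independent of $r$, which lie in $[0,1]\cup[3,\infty)$. So we may assume that $A\times B$ contains a special pair and no pair of value at most $1$.

Let $A_0=A\cap Y_0$ and $B_0=B\cap Y_0$. Then all pairs of $A_0\times B_0$ are special, and the minimal pairs of $A\times B$ are among them. One of $A_0,B_0$ meets some $U_{w_j}$. The other is then included in $U_{v_{j-1}}\cup U_{v_j}\cup U_{v_{j+1}}$.

Hence the order that $d_r$ induces on $A_0\times B_0$ depends on $r$ only through the ratios $\lambda^r_j/\lambda^r_{j-1}$ and $\lambda^r_{j+1}/\lambda^r_j$. Now $\lambda_{i+1}^r/\lambda_i^r$ equals $2$ if $i=r$, equals $1/2$ if $i=m$, and equals $1$ otherwise. So only $r\equiv j-1$ and $r\equiv j$ can be exceptions.

*Proof of (4).* Suppose $(A_k,B_k,b_k)\to(A,B,b)$ with $b_k\in A_k\mid B_k$. By (3), for each $k$ some $\mid_{d_r}$ agrees with $\mid$ at both $(A_k,B_k)$ and $(A,B)$. One $r$ serves for infinitely many $k$, and (Cont) for $\mid_{d_r}$ gives $b\in A\mid B$.

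For (Far), take the union of the sets $L$ provided for the operators $\mid_{d_r}$. An instance of (F1) or (F2) involves at most three values, so (3) applies.

*Proof of (5).* From the definitions, $v_i\mid\{w_i,w_j\}=\{w_i\}$ for $j\equiv i\pm1$, and
$$\{v_i,v_{i+1}\}\mid\{w_i,w_{i+1}\}=\begin{cases}\{w_i,w_{i+1}\}&\text{if }i<m,\\ \{w_1\}&\text{if }i=m.\end{cases}$$
Suppose $g$ represents $\mid$. By the first identity, only $(v_i,w_i)$ and $(v_{i+1},w_{i+1})$ can be minimal pairs in the displayed revision. The cases $i<m$ then give $g(v_1,w_1)=\dots=g(v_m,w_m)$. The case $i=m$ gives $g(v_1,w_1)<g(v_m,w_m)$, a contradiction. ∎

Propositions 7, 12, and 14 together give the classification.

**Corollary 15.** On an infinite space $X$, the distance operators have a normal characterization among regular operators iff $X$ has a non-compact connected component. In that case, there is one with $n=3$. The same statements hold for the symmetric distance operators.

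## 7 Geodesic distances

The cubes $[0,1]^{\mathcal A}$ fall under Proposition 14. Nevertheless, revision by geodesic distances has a finite characterization on them, as on every connected space. Short rulers determine the small distances, and (Geo) builds the large ones from these.

**Proposition 16.** Let $X$ be a connected space. An operator on $X$ equals $\mid_d$ for some geodesic distance $d$ iff it is regular and satisfies (P1)–(P5) and (Geo). The geodesic distance is unique up to a positive factor. It is symmetric iff the operator satisfies (Sym).

**Proof.** Proposition 7 gives the necessity of the conditions. Conversely, let $\mid$ be regular and satisfy (P1)–(P5) and (Geo). Call $C\in\mathbf K$ an *$A$-segment* iff $z\le_Ax$ and $x\in C$ imply $z\in C$. We will show:

(1) If $A\subseteq C$ and all points of $\partial C$ are $\sim_A$-equivalent, then $\le_A$ and $\le_C$ agree outside $C$. This applies to every $A$-segment $C$.

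(2) Every $x\notin A$ is a limit of points $z<_Ax$.

(3) If $X$ is compact, every $K\ne X$ has a gauge.

(4) Suppose $X$ is compact, $e$ and $e'$ are gauges on $K$ and $K'$, and $K\cap K'$ has non-empty interior. Then $e$ and $e'$ induce the same order on the sufficiently short pairs in $(K\cap K')^2$.

(5) There is a gauge $e$ on $X$ with the following two properties, where
$$W(a)=\{x:\ e(a,z)<1\text{ and }e(z,x)<1\text{ for some }z\}.$$

- (5a) For each $K$, the sets $\{x:e(K,x)<1\}$ and $\{x:e(x,K)<1\}$ have compact closure.
- (5b) For all $a,a'$, there is $a''$ such that $W(a'')$ is disjoint from $W(a)\cup W(a')$.

For $0\le r<1$, put $N_r(A)=\{x:e(A,x)\le r\}$. This set is compact by (5a), and it is the union of the sets $N_r(a)$ for $a\in A$. It is an $A$-segment, since $e$ is a gauge. We will show:

(6) There is an operation $\oplus$ satisfying the hypotheses of (T4) such that $N_sN_r=N_{r\oplus s}$ whenever $r\oplus s<1$.

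Take $f$ from (T4), and let $\tau=f(1)$. For $0\le t<\tau$, put $M_t=N_{f^{-1}(t)}$. Then $M_sM_t=M_{s+t}$ whenever $s+t<\tau$. Since two subdivisions of an interval have a common refinement, a composition $M_{t_k}\cdots M_{t_1}$ depends only on $t_1+\dots+t_k$. This defines $M_t:\mathbf K\to\mathbf K$ for all real $t\ge0$, with
$$M_sM_t=M_{s+t},\qquad A\subseteq M_t(A)=\bigcup_{a\in A}M_t(a).$$
Define
$$d(a,b)=\inf\{t:b\in M_t(a)\}.$$

By continuity of $e$, the set $\bigcup_tM_t(a)$ is both open and closed. So it is $X$, and $d$ is finite. The infimum is attained, because $\bigcap_{\varepsilon>0}M_\varepsilon(C)=C$ for every $C$. The law $M_sM_t=M_{s+t}$ now gives the triangle inequality and the existence of intermediate points.

We have $\min\{d,\tau\}=f\circ e$. Thus $d$ vanishes exactly on the diagonal and is continuous there. By the triangle inequality, it is continuous everywhere. The ball $\{x:d(a,x)\le t\}=M_t(a)$ is compact. The ball $\{x:d(x,a)\le t\}$ is closed, and its points reach $a$ in a bounded number of steps with $e<1$. So it is compact by (5a). Hence $d$ is geodesic, and $M_t(A)=\{x:d(A,x)\le t\}$.

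To prove $\mid\;=\;\mid_d$, it suffices to compare the two operators at $(A,\{x,y\})$, where $d(A,x)\le d(A,y)$. If $x\in A$, they agree by (P2). Otherwise, choose $t\ge0$ with $t<d(A,x)<t+\tau$, and let $C=M_t(A)$.

Apply (1) along the chain $A,M_{t/k}(A),M_{2t/k}(A),\dots,C$, where $t/k<\tau$. It shows that $\le_A$ and $\le_C$ agree outside $C$. Also, $d(A,\cdot)=t+d(C,\cdot)$ outside $C$. In particular $d(C,x)<\tau$, so $e(C,x)<1$. Therefore
$$A\mid\{x,y\}=C\mid\{x,y\}=C\mid_e\{x,y\}=C\mid_d\{x,y\}=A\mid_d\{x,y\}.$$

It remains to prove (1)–(6) and the following two claims.

(7) Every geodesic distance $d'$ representing $\mid$ is a positive multiple of $d$.

(8) If (Sym) holds, then $d$ is symmetric.

*Proof of (1).* We may assume $C\ne X$. By (P2), $C\mid\partial C=\partial C$. Applying (Geo) to $A$ and to $C$ gives $A\mid B=\partial C\mid B=C\mid B$ for every $B$ disjoint from $C$.

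An $A$-segment $C$ includes $A$. If $z<_Ax$ and $x\in C$, then $z$ is interior to $C$. So the points of $\partial C$ are equivalent.

*Proof of (2).* Let $C$ be the closure of the open set $\{z:z<_Ax\}$. It includes $A$, and it is compact by (F1) applied to $A\cup\{x\}$. All points of $\partial C$ are equivalent to $x$.

Suppose $x\notin C$. Every $z\notin C$ satisfies $x\le_Az$, hence $x\le_Cz$ by (1). By connectedness, $\partial C$ is non-empty. Passing to a limit gives $x\le_Cz$ for some $z\in\partial C\subseteq C$. By (P2), $x\in C$, a contradiction.

*Proof of (3).* By Lemma 10, it suffices to find a ruler. Choose $o\notin K$. By (2), for each $A\subseteq K$ there is $z\notin K\cup\{o\}$ with $z<_Ao$. This inequality persists when $A$ and $o$ are moved slightly.

The set $\{A:A\subseteq K\}$ is compact. So there are a finite $Z\subseteq X\setminus(K\cup\{o\})$ and a neighbourhood $U$ of $o$ such that, for all $A\subseteq K$ and $y\in U$, some $z\in Z$ satisfies $z<_Ay$.

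By (P2), $o<_{A^o}z$ and $o<_ob$ for all $A\subseteq K$, $z\in Z$, and $b\in K$. By compactness again, we can shrink $U$ so that it misses $K$, and so that $y<_{A^o}z$ and $y<_ob$ hold for all $y\in U$. By (T2), choose a continuum $R\subseteq U$ containing $o$. Then (R1) and (R2) hold.

For (R3), suppose $b<_{A^o}y$, and let $B=\{b,c,y\}$. Then $o\mid B=\{y\}$ and $y\notin A^o\mid B$. By (P4) and (P5), $A^o\mid B=A\mid B$. This set is included in $\{b,c\}$, so (P3) gives (R3).

*Proof of (4).* By (T2), $K\cap K'$ includes three disjoint continua. Choose $\gamma>0$ such that they are more than $3\gamma$ apart and each contains a pair of length at least $\gamma$. Let $\mu>0$ be a lower bound for $e$ and $e'$ on pairs of length at least $\gamma$. Choose $0<\eta\le\gamma$ such that both gauges are below $\mu$ on pairs of length at most $\eta$.

Let $p,q\in(K\cap K')^2$ have length at most $\eta$. Each of them comes within $\gamma$ of at most one of the three continua. So one continuum $Q$ is at distance at least $\gamma$ from all four points. Choose $o\in Q$ such that $e(o,\cdot)$ reaches $\mu$ on $Q$. By connectedness, there are $y_p,y_q\in Q$ with $e(o,y_p)=e(p)$ and $e(o,y_q)=e(q)$.

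Write $p=(a,b)$. For both gauges, the pairs $(a,y_p)$ and $(o,b)$ have value at least $\mu$, while $p$ has a smaller value. Computing with $e$ gives $\{a,o\}\mid\{b,y_p\}=\{b,y_p\}$. Computing with $e'$ then forces $e'(o,y_p)=e'(p)$. The same holds for $q$. Thus $e(p)\le e(q)$ and $e'(p)\le e'(q)$ are both equivalent to $y_p\le_oy_q$.

*Proof of (5).*

Case 1: $X$ is not compact.

Let $d_0$ be a regular distance given by Proposition 12, and fix distinct points $a_0,a_1$. By coercivity and continuity, there is $\theta>0$ such that $\max_id_0(a,a_i)\ge\theta$ and $\max_id_0(a_i,a)\ge\theta$ for all $a$.

Put $e=\min\{d_0/\theta,1\}$, which is a gauge. Coercivity for $K\cup\{a_0,a_1\}$ gives (5a). By repeated use of (5a), the points $a''$ for which $W(a'')$ meets $W(a)\cup W(a')$ lie in a compact set. This gives (5b).

Case 2: $X$ is compact.

Choose eight disjoint non-empty open sets. Let $K_1,\dots,K_7$ be the complements of the first seven, with gauges $e_1,\dots,e_7$ from (3). Any six points lie in a common $K_i$, and each $K_i\cap K_j$ includes the eighth open set.

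By (4), there is $\eta>0$ such that any two of these gauges order their common pairs of length at most $\eta$ in the same way. They therefore define a total preorder on the compact set $P$ of all pairs of length at most $\eta$. It is closed, being the union of the seven closed sets
$$\{(p,q):\ p,q\in P\cap K_i^2,\ e_i(p)\le e_i(q)\}.$$
By (T1), it is represented by a continuous $e_0\ge0$ on $P$ that vanishes exactly on the diagonal.

Let $\mu\in(0,1]$ be a lower bound for $e_1,\dots,e_7$ on pairs of length at least $\eta$. Choose $0<\eta'<\eta$ such that they are all below $\mu$ on pairs of length at most $\eta'$. Let $\theta>0$ be a lower bound for $e_0$ on pairs with length in $[\eta',\eta]$. Put $e=\min\{e_0/\theta,1\}$ on $P$, and $e=1$ elsewhere. This function is continuous and vanishes exactly on the diagonal.

Suppose $e(A,B)<1$. First assume that $A\cup B$ has at most six points, so that it lies in some $K_i$. Some pair of $A\times B$ has length below $\eta'$. So $e_i(A,B)<\mu$, and the $e_i$-minimal pairs lie in $P$. They are therefore the $e$-minimal pairs, and $A\mid B=A\mid_eB$.

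For general $A$ and $B$, choose $(a,b)\in A\times B$ with $e(a,b)=e(A,B)$, and let $c\in B$.

- Suppose $e(a',c)=e(a,b)$ for some $a'\in A$. Then $b\sim_{\{a,a',x\}}c$ for every $x\in A$. By (P5), $b\sim_Fc$ for every finite $F\subseteq A$ containing $a$ and $a'$. By (Cont), $b\sim_Ac$.
- Otherwise, $b<_{\{a,x\}}c$ for every $x\in A$. By (Cont), $b<_{\{a\}\cup A_x}c$ for some compact neighbourhood $A_x$ of $x$ in $A$. Finitely many $A_x$ cover $A$, so (P4) gives $b<_Ac$.

Thus $e$ is a gauge on $X$. So is $\min\{e/\theta',1\}$ for every $\theta'\in(0,1]$. Replacing $e$ by this function with $\theta'$ small makes all the sets $W(a)$ uniformly small. We can thus ensure that each $W(a)$ meets at most one of $W(x_1),W(x_2),W(x_3)$, for three fixed distinct points $x_i$. This gives (5b), and (5a) is trivial.

*Proof of (6).* By (5b) and connectedness, each function $e(a,\cdot)$ takes all values in $[0,1]$.

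Fix $r,s<1$. The set $N_sN_r(A)$ is an $A$-segment. Indeed, let $C=N_r(A)$, and suppose $z\le_Ax$ with $x\in N_s(C)$ and $z\notin C$. Then $x\notin C$. So (1) gives $z\le_Cx$, and hence $z\in N_s(C)$.

Let $t_a$ be the maximum of $e(a,\cdot)$ on $N_sN_r(a)$. We claim that it does not depend on $a$. By (5b), it suffices to refute $t_a<t_{a'}$ when $W(a)\cap W(a')=\emptyset$.

Choose $x$ with $t_a<e(a,x)<t_{a'}$, and choose $x'\in N_sN_r(a')$ with $e(a',x')=t_{a'}$. Then $x\in W(a)$ and $x'\in W(a')$, so $e(a,x')=1$. For $A=\{a,a'\}$, we get $e(A,x)<e(A,x')$, and thus $x<_Ax'$. But the $A$-segment $N_sN_r(a)\cup N_sN_r(a')$ contains $x'$ and not $x$. This proves the claim.

Let $r\oplus s$ be the common value of the $t_a$. Put $r\oplus s=1$ if $r=1$ or $s=1$. If $r\oplus s<1$, the segment $N_sN_r(a)$ equals $N_{r\oplus s}(a)$. Taking unions gives $N_sN_r=N_{r\oplus s}$.

We check the hypotheses of (T4). The operation is non-decreasing with identity $0$, so $r\oplus s\ge\max\{r,s\}$.

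For $r,s,q<1$, both $(r\oplus s)\oplus q$ and $r\oplus(s\oplus q)$ equal the maximum of $e(a,\cdot)$ on $N_qN_sN_r(a)$. This remains true when an inner sum is $1$, since that set includes both $N_sN_r(a)$ and $N_qN_s(a)$. If an argument is $1$, both expressions are $1$. So $\oplus$ is associative.

For $0<r<1$, the set $N_r(a)$ is closed, non-empty, and different from $X$. Hence it is not open. Its neighbourhood $N_rN_r(a)$ is therefore strictly larger, and $r\oplus r>r$.

It remains to check continuity. Where $r=1$ or $s=1$, it follows from $r\oplus s\ge\max\{r,s\}$. Let $r,s<1$. Then
$$r\oplus s=\max\{e(a,x):\ e(a,z)\le r\text{ and }e(z,x)\le s\text{ for some }z\}.$$
By (5a), the witnesses $z,x$ lie in a fixed compact set. This gives upper semicontinuity. Where $r=0$ or $s=0$, lower semicontinuity follows again from $r\oplus s\ge\max\{r,s\}$.

Otherwise, take witnesses $z,x$ for the maximum. By (2), there is $x'$ arbitrarily near $x$ with $e(z,x')<s$; if $x=z$, take $x'=x$. Likewise, there is $z'$ with $e(a,z')<r$, so near $z$ that $e(z',x')<s$. Then $r'\oplus s'\ge e(a,x')$ for all $(r',s')$ near $(r,s)$. This gives lower semicontinuity.

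*Proof of (7).* If $X$ is not compact, $d$ and $d'$ order all pairs in the same way, by Proposition 12. If $X$ is compact, they order the short pairs in the same way, by (4) applied to the gauges $\min\{d,1\}$ and $\min\{d',1\}$. In that case, a pair is small for one of $\rho,d,d'$ iff it is small for the others, uniformly.

So there is an increasing bijection $h:[0,\varepsilon]\to[0,\varepsilon']$, with $\varepsilon,\varepsilon'>0$, such that $d'=h\circ d$ on the set $\{d\le\varepsilon\}=\{d'\le\varepsilon'\}$.

Split a pair at an intermediate point for $d$, and use the triangle inequality for $d'$. This shows that $h$ is subadditive. In the same way, $h^{-1}$ is subadditive. Hence $h$ is additive near $0$. Being increasing, it has the form $h(t)=\kappa t$ there. Dividing an arbitrary pair into small steps by intermediate points now gives both $d'\le\kappa d$ and $d\le d'/\kappa$.

*Proof of (8).* If $X$ is not compact, this is part of Proposition 12. Suppose $X$ is compact, and fix two disjoint continua in it.

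Every sufficiently short pair $(a,b)$ stays a fixed positive distance away from one of them, say $R$. Meanwhile, $d(a,b)$ and $d(b,a)$ tend uniformly to $0$ with the length of the pair. So if $(a,b)$ is short enough and $d(a,b)<d(b,a)$, the hypotheses of Lemma 11 hold while its conclusion fails.

Thus $d$ is symmetric on short pairs. Dividing an arbitrary pair into small steps gives $d(b,a)\le d(a,b)$ for all $a,b$. ∎

For Łukasiewicz logic with finitely or countably many atoms, the space $[0,1]^{\mathcal A}$ is compact and connected. So a revision of satisfiable theories is defined by a geodesic metric inducing the product topology iff it satisfies (Cont), (P1)–(P5), (Sym), and (Geo). The revision determines that metric up to its unit.

## 8 Conclusion

We asked when the loop condition of distance-based revision can give way to finitely many postulates. For regular operators on an infinite locally compact, second countable Hausdorff space, the answer depends on one topological property. If there is a non-compact component, every pair can be measured against a remote connected standard, and the AGM postulates with the two disjunction laws are complete. Otherwise, a continuous Hamster Wheel fits into the space, and no normal condition is enough. On connected spaces, revision by geodesic distances has a finite characterization in either case.

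Two questions remain. Our proofs use local compactness and compact arguments, so they do not cover revision by arbitrary closed sets or on infinite-dimensional normed spaces. Also, a ruler makes two initial possibilities compete with each other. This does not happen in update, where each initial possibility is treated separately. Finding the spaces on which update by a symmetric distance has a finite characterization will therefore need another method.
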